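\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Incentives for Accurate Peer Grading under Log-Concave Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a review tree, each student is checked by a parent on a submission that both have graded, and the instructor grades a fixed number of submissions however large the class is.
De Alfaro, Shavlovsky and Polychronopoulos showed that truthful grading is the only equilibrium when students can determine quality exactly.
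Under any amount of Gaussian measurement noise, however, the equilibrium grades of their scheme become uninformative as the depth grows.
In this paper we give a new loss function, for the same tree and the same instructor work, under which errors do not accumulate.
We assume i.i.d.\ qualities with a continuous, strictly increasing distribution function, and independent, centered, log-concave errors of standard deviation at most $\tau$.
The loss must be scaled to outweigh the cost of reviewing, but otherwise uses no knowledge of these distributions.
We prove that the equilibrium is unique, and that every student, at every depth, has mean square error $O(\tau^2)$, with an absolute constant.
If the qualities have a positive Lipschitz density, this error is within $O(\tau^3)$ of the best that the student's measurements allow.
Finally, we give a variant, with two shared submissions per student, that tolerates deviations from optimal play.
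It requires a density bounded above and below, Gaussian errors of comparable size, and noise, costs and deviations below a threshold that is independent of the class size.
\end{abstract}

\section{Introduction}

Peer grading saves the instructor's time only if the graders do not themselves have to be checked one by one.
Comparing students with each other is not enough, since they can agree without reading anything.
The \emph{review tree} of de Alfaro, Shavlovsky and Polychronopoulos \cite{source} resolves this difficulty.
The instructor checks a few students, each of whom checks a few more, and every student pays the squared difference between her grade and her parent's on one shared submission.
The best response to a truthful parent is to be truthful.
Hence truthful grading is the only Nash equilibrium, for a class of any size \cite[Theorem~2]{source}.

This argument requires that a student who reads a submission learn its quality exactly.
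Real graders make errors, and the model of \cite{source} includes them, although the theorem on trees does not.
A student who is unsure of her measurement reduces her squared loss by moving her grade towards the class average.
Her child expects this, and moves further.
With Gaussian errors, however small, the grades approach a constant as we descend the tree.
If reviewing has a cost, all but a bounded number of students then stop reviewing.
Leniency accumulates in a similar way: if each student is slightly more generous than her parent, the lower levels give everyone the maximum grade.

In this paper, we ask whether a fixed amount of instructor work can keep a class of noisy graders accurate, when the scheme knows neither the distribution of the qualities nor that of the errors.
We propose two schemes, which we call \emph{anchored} and \emph{paired}.
In both, students report only grades.

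The anchored scheme uses the review tree unchanged.
From the parent, it takes only the \emph{order} of two grades.
The \emph{scale} comes from one grade of the instructor, on a submission that the student has not seen.
Shrinkage and inflation distort the scale of the parent's grades but not their order, so they are not passed on.
We assume that qualities are i.i.d.\ with a continuous, strictly increasing distribution function, and that errors are independent, centered and log-concave, with standard deviation at most $\tau$.
If the loss is large enough to pay for the reviews, the equilibrium is unique, and the root mean square error of every student is at most an absolute constant times $\tau$ (Theorem~\ref{th-main}).
For positive Lipschitz densities, her mean square error exceeds by only $O(\tau^3)$ the best that she could achieve if the instructor checked all of her work.
For densities bounded above and below, accuracy is also preserved when students choose their own precision, provided that a sufficiently precise and cheap choice is available (Theorem~\ref{th-menu}).

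The paired scheme adds a second shared submission, on which the order is itself checked.
It can be run with three reviews per student and three instructor grades in total.
We consider profiles in which no student, when she hands in her grades, could gain more than $\delta$ by acting differently.
With the loss at unit scale, we show that in all such profiles every student has mean square error $O(\tau^2+\delta)$, whatever her depth (Theorem~\ref{th-stable}).
This result assumes a density bounded above and below, Gaussian errors of comparable size, and sufficiently small $\tau$, $\delta$ and review cost.

\section{Related Work}

The closest work, after \cite{source}, is its sequel \cite{sequel}, which studies hierarchies of imprecise workers and shows that precision need not decay with depth.
In its model for numerical evaluations, a strategy is a choice of variance, and the worker does not choose how to turn her measurement into a report.
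Proposition~\ref{prop-fail} shows that the squared loss fails once she has this choice and a prior on the qualities.
Theorem~\ref{th-menu} allows her to choose both the precision and the report.

The Deep Bayesian Trust mechanism \cite{goel} propagates trust from a few gold tasks by estimating the confusion matrix of each worker and correcting for it.
It makes truthfulness dominant among strategies that treat all tasks alike.
However, the set of answers is finite, and the guarantees hold in the limit in which two workers share infinitely many tasks.
Our grades are real numbers, and a student shares one or two submissions with her parent.

The study in \cite{ichihashi} characterizes the cheapest monitoring hierarchies that make effort the only rationalizable outcome.
Its states are binary, their distribution is known to the principal, and a working agent observes her state exactly.
The mechanism of \cite{chakraborty} handles numerical grades, but it takes the parameters of a Gaussian prior as input, and calibrates the graders on papers graded by the instructor.
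The spot-checking mechanisms of \cite{gao} check each report with a fixed probability, so the instructor's work grows with the class.

Peer prediction \cite{mrz} makes truthful reporting of noisy signals an equilibrium when the designer knows their distribution.
Plain agreement elicits only common knowledge \cite{waggoner}, and iterated expectations converge to the prior mean \cite{samet}.
The first part of Proposition~\ref{prop-fail} is an instance of the latter phenomenon.
A related drift, of the thresholds that turn real signals into binary reports, is analyzed in \cite{frongillo}.

Our loss combines several known ideas.
The use of unrelated tasks in place of a known prior comes from multi-task peer prediction \cite{dasgupta}, and ordinal information is used for elicitation in \cite{carrot,ordinal}.
In expectation, our loss is the \emph{matching loss} of \cite{auer}, with the distribution function of the qualities as transfer function.
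In a setting without incentives, Xu et al.\ \cite{xu} learn numerical targets from exact comparisons and the distribution of the targets.
Their transformed predictor is the equilibrium grade of our students at depth one, and they bound its error for bounded noise and densities bounded above and below.
Lemma~\ref{lem-universal} allows noisy comparisons and needs no density.
Our monotonicity arguments use standard tools of total positivity \cite{karlin}.

\section{Problem Setting}
\label{sec-setting}

\subsection{Qualities, Measurements and Strategies}

We rescale the grading range to $[0,1]$, and write $\bar x$ for the point of $[0,1]$ closest to $x\in\mathbb R$.
The qualities $q_i$ of the submissions are independent, with a common law $\mu$ on $[0,1]$.
Throughout the paper, the distribution function $F:\mathbb R\to[0,1]$ of $\mu$ is continuous, and strictly increasing on $[0,1]$; its inverse there is $F^{-1}$.
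For $\kappa\ge1$, we say that $F$ is \emph{$\kappa$-regular} if it has a density $f$ with $1/\kappa\le f\le\kappa$ on $[0,1]$.
In this case $F$ and $F^{-1}$ are $\kappa$-Lipschitz, and $\Var(q_i)\ge1/(12\kappa)$.

Each reviewer $u$ receives a set $\partial u$ of $K$ anonymous submissions, in an independent, uniformly random order.
By paying a cost $C\ge0$, a student can \emph{examine} a submission $i$ and obtain the measurement
\[
 s_{iu}=q_i+\eps_{iu}.
\]
The errors are independent of each other and of the qualities.
The law of $\eps_{iu}$ depends only on $u$, and has mean $0$ and standard deviation $\tau_u\le\tau$.
It is either concentrated at $0$, or has a log-concave density $\phi_u$.
Gaussian, Laplace, logistic and uniform errors are examples.
We denote by $Z_u$ the difference of two fresh independent errors of $u$, and by
\[
 \mmse_u=\E\bigl(q_i-\E[q_i\mid s_{iu}]\bigr)^2\le\tau_u^2
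\]
the least mean square error that $u$ can achieve.
As in \cite{source}, the instructor reports exact qualities.

A \emph{strategy} decides, adaptively and with private randomization, which submissions to examine.
It then assigns grades $g_{iu}\in[0,1]$, each of which may depend on everything the student has seen.
As in \cite{source}, a student can tell submissions apart only through her measurements, and she has no other information on the qualities.
We identify strategies, and functions, that agree almost surely.
Students know $F$ and the error laws, and minimize their expected loss plus cost.
Following \cite{source}, a strategy is \emph{$\sigma$-truthful} if $\E[(g_{iu}-q)^2\mid q_i=q]\le\sigma^2$ for (almost) every $q$.

\subsection{Review Trees and Equilibria}

\begin{definition}
A \emph{review tree with overlap $o\in\{1,2\}$} is a rooted tree with the instructor at the root and students at the other nodes, in which every node has $K>o$ submissions.
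Every student $u$ shares exactly $o$ submissions with her parent, and the instructor has at least one submission outside $\partial u$.
\end{definition}

The trees of \cite{source} with branching factor $K\ge2$ have overlap $1$.
Indeed, a student's submissions all come from her own subtree, whereas the instructor takes one from each of $K$ disjoint subtrees.
A chain with nodes $u=0,1,\dots,n$, root $0$ and $\partial u=\{u,u+1,u+2\}$ has overlap $2$.
In all cases the instructor grades $K$ submissions.
Because of the random order, a student does not know which of her submissions are shared.

\begin{definition}
A profile of strategies is a \emph{$\delta$-equilibrium} if the following holds for every student, and every alternative rule for continuing from the moment at which she hands in her grades.
Almost surely, conditionally on what she has seen, the alternative lowers her expected loss plus cost by at most $\delta$.
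The alternative may examine further submissions and change any of the grades.
\end{definition}

Suppose that each student's objective has an additional term, unknown to the scheme, with values in an interval of length $\delta$.
The term might express a liking for high grades or for round numbers.
Every Nash equilibrium of this modified game is a $\delta$-equilibrium of the original one.

\subsection{Drift under the Squared Loss}

In \cite{source,sequel}, a student $u$ who shares submission $i$ with her parent $v$ has loss $\alpha(g_{iu}-g_{iv})^2$, where $\alpha>0$ is a scaling coefficient.
The next proposition describes two ways in which this loss fails in deep trees.

\begin{proposition}
\label{prop-fail}
Consider a review tree with overlap $1$ and the squared loss.
\begin{enumerate}
\item[(a)] Let all students have $N(0,\tau^2)$ errors with $\tau>0$, and let $\rho<1$ be the total variation distance between $N(0,\tau^2)$ and $N(1,\tau^2)$.
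In every Nash equilibrium, the grades of a student at depth $d$ lie in a fixed interval of length $\rho^{d-1}$.
If $\alpha\rho^{2(d-1)}<C$, she examines nothing.
\item[(b)] Let $\tau=C=0$.
The profile in which students at depth $d$ report $\min(1,q_i+d\sqrt{\delta/\alpha})$ is a $\delta$-equilibrium.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $M_v(q)=\E[g_{iv}\mid q_i=q]$, and let $I_v$ be the smallest closed interval containing its values.
The grades $g_{iu}$ and $g_{iv}$ are independent given $q_i$, so the expected loss of $u$ is $\alpha\E(g_{iu}-M_v(q_i))^2$ plus a constant.
A best response therefore uses only grades in $I_v$.
Now $M_u(q)$ is the average of the function $x\mapsto\E[g_{iu}\mid s_{iu}=x]\in I_v$ under $N(q,\tau^2)$, so $|I_u|\le\rho|I_v|$.
The interval of the instructor is $[0,1]$, which gives the first claim.
A constant grade in $I_v$ is within $\alpha|I_v|^2$ of the least possible loss, which gives the second.
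In (b), the loss of every student always lies in $[0,\delta]$.
\end{proof}

When the branching factor is bounded, the number of students above any given depth is bounded as well.
In a large class, these failures thus affect almost everyone.

\section{Anchored Grading}

\subsection{The Anchored Loss}

Consider a review tree with overlap $1$, and a student $u$ who shares submission $i$ with her parent $v$.
We fix a \emph{control} submission $k\in\partial v\setminus\partial u$, and record how the parent ordered the two:
\[
 R=\tfrac12\bigl(1+\sgn(g_{iv}-g_{kv})\bigr),\qquad\text{where }\sgn 0=0.
\]
We also fix a submission of the instructor outside $\partial u$, and call its quality $q_0$ the \emph{anchor}.
The same anchor can serve any number of students.
The loss of $u$ is
\begin{equation}
\label{eq-loss}
 l_{\mathit{anc}}(u)=\alpha\bigl[(1-R)\,(g_{iu}-q_0)_+ + R\,(q_0-g_{iu})_+\bigr]\in[0,\alpha].
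\end{equation}
If the parent preferred the control, the student pays for grading above the anchor.
If the parent preferred the shared submission, she pays for grading below it.

To analyze this loss we define, for $g,p\in[0,1]$,
\[
 \Phi(g)=\int_0^gF(t)\,dt,\qquad
 \Psi(p)=\max_{g\in[0,1]}\bigl(gp-\Phi(g)\bigr)=\int_0^1(p-F(t))_+\,dt .
\]
The maximum is attained only at $g=F^{-1}(p)$.
We have $\Psi'=F^{-1}$, so $\Psi$ is strictly convex.

The \emph{rank function} of $v$ is $h_v(q)=\E[R\mid q_i=q]$.
Since $v$ sees her submissions in random order, $h_v$ does not depend on which two of them are $i$ and $k$, and $\E R=1/2$.
We set
\begin{equation}
\label{eq-rV}
 r_u(x)=\E[h_v(q_i)\mid s_{iu}=x],\qquad V_u=\E\Psi(r_u(s_{iu}))-\Psi(1/2).
\end{equation}
Our main theorem rests on three lemmas.
The first identifies the best response to any strategy of the parent.

\begin{lemma}
\label{lem-br}
If $\alpha V_u>KC$, the only best response of $u$ is to examine every $j\in\partial u$ and report $g_{ju}=F^{-1}(r_u(s_{ju}))$.
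\end{lemma}

\begin{proof}
Let $x_1,\dots,x_K$ be the measurements of $u$ in the order of presentation, drawn in advance whether or not she looks at them.
Let $g_1,\dots,g_K$ be her grades.
The loss (\ref{eq-loss}) equals $\alpha[(g_{iu}-q_0)_+-g_{iu}R+q_0R]$.
The anchor is independent of $g_{iu}$, and $\E(g-q_0)_+=\Phi(g)$ for fixed $g$.
The position of $i$ is uniform and independent of $x_1,\dots,x_K$.
Given $q_i$, the variable $R$ is independent of this position and of everything that $u$ sees.
Therefore
\begin{equation}
\label{eq-expected}
 \E\, l_{\mathit{anc}}(u)=\frac\alpha K\sum_{l=1}^K\E\bigl[\Phi(g_l)-g_l\,r_u(x_l)\bigr]+\alpha\E[q_0R],
\end{equation}
and the last term does not depend on her strategy.

Until she examines position $l$ or stops, her actions do not depend on $x_l$.
Hence the event that she examines $l$ is independent of $x_l$; let $e_l$ be its probability.
Outside this event $g_l$ does not depend on $x_l$ either, and we may replace $r_u(x_l)$ by its mean $1/2$.
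The contribution of position $l$ to her loss plus cost is thus at least
\begin{equation}
\label{eq-position}
 e_l\Bigl(C-\frac\alpha K\E\Psi(r_u(x_l))\Bigr)-(1-e_l)\frac\alpha K\Psi(1/2).
\end{equation}
Equality holds exactly when she reports $F^{-1}(r_u(x_l))$ after examining $l$, and $F^{-1}(1/2)$ otherwise.
If $\alpha V_u>KC$, expression (\ref{eq-position}) is minimized only at $e_l=1$.
\end{proof}

The next lemma explains why nothing accumulates.
The grades of $u$ depend on her parent, but her rank function, which is all that matters to her children, does not.

\begin{lemma}
\label{lem-order}
Let $h_v$ be strictly increasing on $[0,1]$.
Then $V_u>0$.
If $u$ examines everything and grades as in Lemma~\ref{lem-br}, then $q_j$ has the same conditional law given $g_{ju}$ as given $s_{ju}$, and
\begin{equation}
\label{eq-rank}
 h_u(q)=\E F(q+Z_u).
\end{equation}
This function is strictly increasing on $[0,1]$.
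\end{lemma}

\begin{proof}
If $u$ makes no errors, her grade is a strictly increasing function of the quality, and all claims are immediate.
Otherwise, log-concavity gives
\begin{equation}
\label{eq-tp2}
 \Lambda_u(x,y;q,q'):=\phi_u(x-q)\phi_u(y-q')-\phi_u(y-q)\phi_u(x-q')\ge0
 \qquad(x>y,\ q>q').
\end{equation}
Let $\pi_x$ be the law of the quality given measurement $x$.
Integrating (\ref{eq-tp2}) against $\mu\times\mu$ over $q>t\ge q'$ shows that $\pi_x$ stochastically dominates $\pi_y$ for $x>y$.
Since $h_v$ is strictly increasing, $r_u(x)\ge r_u(y)$, with equality only if $\pi_x=\pi_y$.

The posterior is therefore a function of the grade.
Equivalently, quality and measurement are independent given the grade.
If $r_u$ were constant, quality and measurement would be independent, whereas their covariance is positive.
Hence $V_u>0$ by Jensen's inequality.

Now take two submissions $j,j'\in\partial u$.
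If their grades differ, they are ordered as the measurements are.
Conditionally on $q_j$ and on a common value of the two grades, the measurements are i.i.d., so $\sgn(s_{ju}-s_{j'u})$ has mean $0$.
It follows that
\[
 \E[\sgn(g_{ju}-g_{j'u})\mid q_j]=\E[\sgn(s_{ju}-s_{j'u})\mid q_j].
\]
Thus $h_u(q)=\Pr(q_{j'}+\eps_{j'u}<q+\eps_{ju})$, which is (\ref{eq-rank}).
Finally, for $0\le q'<q\le1$ we have $F(q+Z_u)>F(q'+Z_u)$ whenever $|Z_u|<q-q'$, and this event has positive probability.
\end{proof}

The third lemma bounds the error of the resulting grades.
Since $F^{-1}$ can be arbitrarily steep, a small error in rank can cause a large error in grade.
We show that this is rare, uniformly in $F$.

\begin{lemma}
\label{lem-universal}
Let $q\sim\mu$, and let $\eps,\eps',\eps''$ be independent errors as in Section~\ref{sec-setting}.
Put $s=q+\eps$, $Z=\eps'-\eps''$ and $g=F^{-1}(\E[F(q+Z)\mid s])$, where $\eps'$ and $\eps''$ have the same law.
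Then $\E(g-q)^2\le(97\tau)^2$.
\end{lemma}

\begin{proof}
We may assume $\tau>0$.
Fix reals $a<b$, and let $A=\{s\le a,\ g>b\}$ and $A'=A\cap\{q\le b\}$.
The event $A$ is determined by $s$, and on it $\E[F(q+Z)\mid s]\ge F(b)$.
For an independent $q'\sim\mu$, this gives $\Pr(A,\,q'\le q+Z)\ge\Pr(A,\,q'\le b)$.
Removing the common part of the two events, we obtain
\begin{equation}
\label{eq-balance}
 \Pr(A,\ b<q'\le q+Z)\ \ge\ \Pr(A,\ q+Z<q'\le b).
\end{equation}
The variable $Z$ is symmetric and independent of $(q,s,q')$, and $F(q)$ is uniform.
Restricting to $Z\le0$, we see that the right side of (\ref{eq-balance}) is at least
\[
 \tfrac12\E\bigl[(F(b)-F(q))\ind_{A'}\bigr]
 \ge\tfrac12\int_0^\infty(\Pr(A')-t)_+\,dt=\tfrac14\Pr(A')^2 .
\]
Let $W=|\eps|+|\eps'|+|\eps''|$ and $X=\mu([b-W,b+W])\,\ind\{W>b-a\}$.
On the event on the left of (\ref{eq-balance}) we have $b-Z<q\le a-\eps$ and $b<q'\le a-\eps+Z$.
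Hence $W>b-a$, and both $q$ and $q'$ lie in $[b-W,b+W]$.
The left side is therefore at most $\E X^2$.
On $A\setminus A'$ we have $b<q\le a-\eps$, so $\Pr(A\setminus A')\le\E X$.
Together, these bounds give $\Pr(A)\le3\sqrt{\E X^2}$.

Put $\theta=8\tau$ and $w(b)=\E e^{-|q-b|/\theta}$, so that $\int_{\mathbb R}w(b)\,db=2\theta$.
Then $X\le w(b)\,e^{-(b-a)/\theta}e^{2W/\theta}$.
By the tail bound in (\ref{eq-lv}) of the Appendix, each error satisfies $\E e^{|\eps|/(2\tau)}\le2\sqrt e$, so $\E e^{4W/\theta}\le(2\sqrt e)^3<36$.
Thus $\Pr(A)\le18\,w(b)e^{-(b-a)/\theta}$, and
\[
 \E(g-s)_+^2=2\iint_{a<b}\Pr(s\le a,\ g>b)\,da\,db\le72\,\theta^2 .
\]
Replacing $q$ by $1-q$ and negating the errors gives the same bound for $\E(s-g)_+^2$.
Hence $\|g-s\|_2\le12\theta=96\tau$, and the claim follows from $\|s-q\|_2\le\tau$.
\end{proof}

We can now state the main result.
It involves the constant
\[
 V=\tfrac12\int_0^1\min(F(t),1-F(t))^2\,dt>0,
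\]
which measures how spread out the qualities are.

\begin{theorem}
\label{th-main}
Consider a review tree with overlap $1$, of any size and depth, with the loss (\ref{eq-loss}).
For each student $u$ with parent $v$, define $r_u$ and $V_u$ by (\ref{eq-rV}) with $h_v(q)=\E F(q+Z_v)$.
Suppose that $\alpha V_u>KC$ for all $u$; this holds if $C=0$, and also if $\alpha(V-2\tau)>KC$.
Then there is exactly one Nash equilibrium.
In it, every student $u$ examines every $j\in\partial u$ and reports $g_{ju}=F^{-1}(r_u(s_{ju}))$.
Moreover:
\begin{enumerate}
\item[(i)] The quality $q_j$ has the same conditional law given $g_{ju}$ as given $s_{ju}$.
\item[(ii)] $\E(g_{ju}-q_j)^2\le(97\tau)^2$.
\item[(iii)] If $F$ is $\kappa$-regular, the strategy of $u$ is $10\kappa^4\tau$-truthful.
\item[(iv)] If in addition $f$ is $L$-Lipschitz on $[0,1]$, then $\E(g_{ju}-q_j)^2\le\mmse_u+c\,\tau^3$, where $c$ depends only on $\kappa$ and $L$.
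\end{enumerate}
\end{theorem}

\begin{proof}
The two sufficient conditions follow from $V_u>0$ (Lemma~\ref{lem-order}) and $V_u\ge V-2\tau$ (Lemma~\ref{lem-value} of the Appendix).

We show by induction on the depth that, in any equilibrium, every reviewer has the rank function (\ref{eq-rank}).
The instructor has rank function $F$, as required.
If the claim holds for $v$, then Lemma~\ref{lem-br} forces her child $u$ to play the stated strategy, and Lemma~\ref{lem-order} gives the claim for $u$.
Conversely, the same lemmas show that in this profile every student plays a best response.

Part (i) is contained in Lemma~\ref{lem-order}, and part (ii) is Lemma~\ref{lem-universal}.
Part (iii) is trivial if $\tau>1/10$.
Otherwise it follows from Lemma~\ref{lem-regular}(a) of the Appendix, since $|h_v-F|\le\kappa\E|Z_v|\le2\kappa\tau$.
Part (iv) is Lemma~\ref{lem-regular}(b).
\end{proof}

For $\tau=0$ the equilibrium grade is $q_j$, so we recover the conclusion of \cite[Theorem~2]{source}, under our assumption on the qualities.
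For regular $F$ and small $\tau_u$, Lemma~\ref{lem-regular}(c) shows that $\mmse_u$ has order $\tau_u^2$.
Thus no scheme can improve the order $\tau^2$ in (ii).
In the setting of (iv), a student with $\tau_u$ comparable to $\tau$ is within a factor $1+O(\tau)$ of the best mean square error that any amount of supervision could obtain from her.

\medskip
\noindent\emph{Example.}
Let the qualities be uniform, so that $V=1/24$.
Exact graders need $\alpha>24KC$ under the anchored loss, compared with $\alpha>12KC$ under the squared loss.
Suppose now that all student errors are uniform on $[-w,w]$, and that $\alpha$ satisfies the condition of Theorem~\ref{th-main}.
If $3w\le s_{ju}\le1-3w$, then $q_j+Z_v$ lies in $[0,1]$ and has conditional mean $s_{ju}$.
In this range every student, at every depth, reports exactly what she measured.

\subsubsection{Fairness and Incentives}

The loss of a student does not change if her parent applies a strictly increasing function to all her grades.
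In this sense, having a harsh or a generous parent makes no difference.
On the other hand, (\ref{eq-loss}) can be positive even when the two agree.
To remove this effect, we can subtract the loss that the student would have incurred by reporting $g_{iv}$.
The subtracted term does not depend on her strategy, so the incentives are unchanged.
The resulting loss is at most $\alpha|g_{iu}-g_{iv}|$ in absolute value.

\subsection{Choice of Precision}

Following \cite{sequel}, we now let students decide how carefully to read.
Each student has a finite menu of \emph{methods}.
A method consists of a nonnegative cost per submission and a centered error law, log-concave or zero, with any standard deviation.
Before examining anything, the student picks one method, possibly at random, for all of her submissions.
The scheme does not know the menus.

\begin{theorem}
\label{th-menu}
Consider a review tree with overlap $1$ and the loss (\ref{eq-loss}), and let $F$ be $\kappa$-regular.
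Suppose that every menu contains a method with standard deviation at most $\tau$ and cost at most $C$, and that
\[
 \beta:=\sqrt{\tau^2+KC/\alpha}\le1/(700\kappa^4).
\]
Then Nash equilibria exist.
In each of them, every student examines all her submissions and is $500\kappa^8\beta$-truthful.
\end{theorem}

\begin{proof}
Let $t=70\kappa^4\beta\le1/10$.
We show by induction that, in equilibrium, every reviewer has rank function $\E F(q+Z)$ for some symmetric $Z$ with $\E Z^2\le2t^2$.
This holds for the instructor.
Assume it for the parent $v$ of $u$.
For $q\in[0,1]$, Chebyshev's inequality gives $\Pr(q+Z\in[0,1])\ge\frac12\Pr(|Z|\le\frac12)\ge\frac13$.
So the slope of $h_v$ on $[0,1]$ lies between $1/(3\kappa)$ and $\kappa$.

For a method $\omega$ with cost $C_\omega$, measurement $s$ and least mean square error $\mmse_\omega$, let
\[
 J_\omega=\E\Psi(h_v(q))-\E\Psi(\E[h_v(q)\mid s]),\qquad J_0=\E\Psi(h_v(q))-\Psi(1/2).
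\]
By (\ref{eq-position}), the best loss plus cost attainable with $\omega$ is $\alpha\min(J_\omega+KC_\omega/\alpha,\,J_0)$, up to a constant common to all methods.
The slope of $\Psi'$ lies in $[1/\kappa,\kappa]$, so $J_\omega$ lies between $1/(2\kappa)$ and $\kappa/2$ times $\E\Var(h_v(q)\mid s)$.
The same holds for $J_0$ with $\Var(h_v(q))$.
Using the bounds on the slope of $h_v$, we obtain
\[
 \frac{\mmse_\omega}{18\kappa^3}\le J_\omega\le\frac{\kappa^3\,\mmse_\omega}{2},\qquad
 J_0\ge\frac{\Var(q)}{18\kappa^3}\ge\frac1{216\kappa^4}.
\]
The method in the hypothesis has $J_\omega+KC_\omega/\alpha\le\kappa^3\beta^2<J_0$.
So does every method that $u$ uses in a best response.
With such a method she examines everything and grades as in Lemma~\ref{lem-br}, and $\mmse_\omega\le18\kappa^6\beta^2$.

By Lemma~\ref{lem-regular}(c), the standard deviation $\tau_\omega$ of this method satisfies $\tau_\omega/(1+4\tau_\omega)\le34\kappa^4\beta\le t/2$.
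Since $t\le1/10$, this gives $\tau_\omega\le t$.
We apply Lemma~\ref{lem-order} to each method and average over her choice, which completes the induction.
Lemma~\ref{lem-regular}(a) shows that she is $7\kappa^4t$-truthful, and $7\kappa^4t\le500\kappa^8\beta$.
An equilibrium is obtained by choosing best responses from the root downwards.
\end{proof}

\section{Paired Grading}

Lemma~\ref{lem-order} relies on exact optimization.
A student who is only nearly optimal may reverse the order of two close measurements, and we must prevent such reversals from spreading.
We use a review tree with overlap $2$, in which $u$ shares submissions $i$ and $j$ with her parent $v$.
With the control and the anchor chosen as before, the loss is
\begin{equation}
\label{eq-pair}
 l_{\mathit{pair}}(u)=l_{\mathit{anc}}(u)+\alpha\bigl[1-\sgn(g_{iu}-g_{ju})\sgn(g_{iv}-g_{jv})\bigr]\in[0,3\alpha].
\end{equation}

In this section, $F$ is $\kappa$-regular, and the errors of the students are Gaussian with $\tau/\kappa\le\tau_u\le\tau\le1/10$.
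The case $\tau=0$ is allowed.
Let $\Delta=\tau/(40\kappa)$.
We call a reviewer \emph{orderly} if, almost surely, she examines all her submissions, and gives a strictly higher grade to measurement $x$ than to measurement $y$ whenever $\bar x-\bar y>\Delta$.
She may order the remaining pairs in any way.
The next lemma, proved in the Appendix, shows that the child of an orderly parent has a definite incentive to be orderly with the \emph{same} $\Delta$.

\begin{lemma}
\label{lem-gap}
There is $\eta>0$, depending only on $\kappa$, with the following property.
If $v$ is orderly, then
\[
 G(x,y)=\E[\sgn(g_{iv}-g_{jv})\mid s_{iu}=x,\ s_{ju}=y]
\]
is antisymmetric, nonnegative for $x>y$, and at least $\eta$ when $\bar x-\bar y>\Delta$.
\end{lemma}

\begin{theorem}
\label{th-stable}
For all $\kappa\ge1$ and $K\ge3$ there are $c_0,c_1>0$ such that the following holds.
Consider a review tree with overlap $2$, of any size and depth, with the loss (\ref{eq-pair}).
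Let $F$ be $\kappa$-regular, let the errors be Gaussian with $\tau/\kappa\le\tau_u\le\tau$, and suppose that
\[
 \tau^2+(\delta+KC)/\alpha\le c_0 .
\]
Then the strategies of Theorem~\ref{th-main} form the only Nash equilibrium.
In every $\delta$-equilibrium, every student examines all her submissions and is $\sigma$-truthful with $\sigma^2=c_1(\tau^2+\delta/\alpha)$.
\end{theorem}

\begin{proof}
We take $c_0\le1/100$, so that $\tau\le1/10$.
We show by induction that every reviewer in a $\delta$-equilibrium is orderly.
The instructor is orderly.
Let $u$ have an orderly parent $v$, and let $x=(x_l)$ and $g=(g_l)$ be as in the proof of Lemma~\ref{lem-br}.

Let $p_l=p_l(x)$ be the expectation of $R$, given $x$ and given that $i$ is in position $l$.
Since $v$ is orderly, $R=\ind\{q_k<q_i\}$ unless $|q_i-q_k|\le\Delta+|\eps_{iv}|+|\eps_{kv}|$.
Given the qualities and measurements of the submissions of $u$, this exception has probability at most $2\kappa(\Delta+2\tau)\le5\kappa\tau$.
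With Lemma~\ref{lem-regular}(a), we get $|p_l-F(\bar x_l)|\le9\kappa^3\tau$, and so
\begin{equation}
\label{eq-target}
 |F^{-1}(p_l)-\bar x_l|\le9\kappa^4\tau .
\end{equation}
Let $D(z,p)=\Phi(z)-zp+\Psi(p)$.
This quantity lies between $1/(2\kappa)$ and $\kappa/2$ times $(z-F^{-1}(p))^2$.
Given $x$, the expected loss of the grades $g$ is $\alpha Q(g,x)$ plus a term that does not depend on $g$, where
\[
 Q(g,x)=\frac1K\sum_lD(g_l,p_l)+\binom K2^{-1}\sum_{l,l':\,x_l>x_{l'}}\bigl(1-\sgn(g_l-g_{l'})\bigr)G(x_l,x_{l'}).
\]
By Lemma~\ref{lem-gap}, all the terms of $Q$ are nonnegative.
Hence, by (\ref{eq-target}),
\begin{equation}
\label{eq-close}
 |g_l-\bar x_l|\le\sqrt{2\kappa K\,Q(g,x)}+9\kappa^4\tau\qquad\text{for every }l.
\end{equation}

The student can always examine the remaining submissions and report $\gamma(x_l)$, where $\gamma(z)=(1-\tau)\bar z+\tau/(1+e^{-z})$.
These grades are ordered strictly as the measurements are, so the second sum in $Q$ vanishes.
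They are within $\tau$ of $\bar x_l$, so (\ref{eq-target}) gives $Q\le50\kappa^9\tau^2$.
Let $\mathcal H$ be her information when she hands in her grades.
Comparing with this alternative, we obtain
\begin{equation}
\label{eq-stop}
 \E[Q(g,x)\mid\mathcal H]\le50\kappa^9\tau^2+(\delta+KC)/\alpha\le50\kappa^9c_0 .
\end{equation}

Suppose that she has not examined position $l$.
Then $x_l$ has its prior law given $\mathcal H$, so the conditional root mean square of $g_l-\bar x_l$ is at least $(12\kappa)^{-1/2}-\tau$.
If $c_0$ is small enough in terms of $\kappa$ and $K$, inequality (\ref{eq-close}) then forces
\begin{equation}
\label{eq-early}
 \E[Q(g,x)\mid\mathcal H]>50\kappa^9c_0,
\end{equation}
contradicting (\ref{eq-stop}).
So she examines everything.
The alternative then has no further cost, and almost surely
\[
 Q(g,x)\le50\kappa^9\tau^2+\delta/\alpha\le50\kappa^9c_0 .
\]
We also require $50\kappa^9c_0<\eta/\binom K2$.
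A pair with $\bar x_l-\bar x_{l'}>\Delta$ and $g_l\le g_{l'}$ would contribute at least $\eta/\binom K2$ to $Q$.
There is therefore no such pair, and $u$ is orderly.
The accuracy bound follows from the last display, (\ref{eq-close}), and $|\bar s_{iu}-q_i|\le|\eps_{iu}|$.

It remains to identify the Nash equilibrium.
Gaussian posteriors at distinct measurements are distinct, so the proof of Lemma~\ref{lem-order} shows that the strategies of Theorem~\ref{th-main} are strictly increasing in the measurement.
If $v$ plays such a strategy, she is orderly and $p_l=r_u(x_l)$.
Then $Q(g,x)=0$ exactly when $g_l=F^{-1}(r_u(x_l))$ for all $l$.
By (\ref{eq-early}), stopping early adds more than $KC$ to the expected loss.
So the strategy of Theorem~\ref{th-main} is the only best response of $u$, and we conclude by induction.
\end{proof}

\section{Conclusions}

We studied review trees in which the graders make measurement errors.
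Under the squared loss, each student inherits the distortions of her parent and adds her own.
The \emph{anchored} scheme takes the order from the parent and the scale from the instructor.
For log-concave errors and a sufficiently large loss, it has a unique equilibrium, whose accuracy does not depend on the depth, and it needs no additional reviews.
For regular qualities and small Gaussian errors of comparable size, the \emph{paired} scheme also keeps small deviations from optimal play from accumulating.

The results have limits.
We assumed an exact instructor, qualities without atoms or gaps, and students who know the distributions and do not communicate.
Theorem~\ref{th-stable} requires near-optimality given what a student has seen, and not merely on average.
The constants have not been optimized, and the thresholds in Theorems~\ref{th-menu} and~\ref{th-stable} are too small to give numerical guidance for a real class.

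\section*{APPENDIX}

We use three standard facts \cite[Section~5]{lv}.
If $\eps$ has a log-concave density $\phi$, mean $0$ and standard deviation $t$, then
\begin{equation}
\label{eq-lv}
 \phi\le1/t,\qquad \Pr(\eps\ge0),\ \Pr(\eps\le0)\ge1/e,\qquad \Pr(|\eps|>zt)\le e^{1-z}\quad(z\ge0).
\end{equation}
The first lemma bounds the value of examining a submission.

\begin{lemma}
\label{lem-value}
If $h_v(q)=\E F(q+Z_v)$, then $V_u\ge V-2\tau$.
\end{lemma}

\begin{proof}
Write $s=q+\eps$ for a measurement of $u$.
The map $g\mapsto gp-\Phi(g)$ is $1$-Lipschitz, and $\E|\bar s-q|\le\tau$.
Hence
\[
 \E\Psi(r_u(s))\ge\E[\bar s\,h_v(q)-\Phi(\bar s)]\ge\E[q\,h_v(q)-\Phi(q)]-\tau .
\]
Let $q'$ be an independent copy of $q$.
Since $Z_v$ is symmetric,
\[
 \E[q\,h_v(q)]=\tfrac12\E\bigl[q\ind\{q+Z_v>q'\}+q'\ind\{q+Z_v<q'\}\bigr]
 \ge\tfrac12\E\bigl[\max(q,q')-|Z_v|\bigr]\ge\E[qF(q)]-\tau .
\]
Now $qF(q)-\Phi(q)=\Psi(F(q))$, and $F(q)$ is uniform.
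Therefore
\[
 V_u+2\tau\ge\int_0^1\Psi(p)\,dp-\Psi(\tfrac12)
 =\int_0^1\Bigl[\tfrac12(1-F(t))^2-(\tfrac12-F(t))_+\Bigr]dt=V.\qedhere
\]
\end{proof}

The next lemma collects the estimates for regular distributions.

\begin{lemma}
\label{lem-regular}
Let $F$ be $\kappa$-regular, and let $s=q+\eps$ be a measurement of $u$.
Let $g=F^{-1}(\E[h(q)\mid s])$ for a function $h:[0,1]\to[0,1]$.
\begin{enumerate}
\item[(a)] If $\tau_u\le t\le1/10$, then $|\E[F(q)\mid s]-F(\bar s)|\le4\kappa^3t$.
If also $|h-F|\le2\kappa t$, then reporting $g$ is $7\kappa^4t$-truthful.
\item[(b)] If $f$ is $L$-Lipschitz on $[0,1]$, $h(q)=\E F(q+Z_v)$ and $\tau_u,\tau_v\le\tau$, then $\E(g-q)^2\le\mmse_u+c\tau^3$, with $c=c(\kappa,L)$.
\item[(c)] $\tau_u/(1+4\tau_u)\le8\kappa\sqrt{\mmse_u}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim is trivial if $\tau_u=0$, so let $\tau_u>0$.
For $x\in[0,1]$, the interval $[x-1,x]$ contains $[-\frac12,0]$ or $[0,\frac12]$.
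By (\ref{eq-lv}) and Chebyshev's inequality, the density of $s$ at $x$ is thus at least $(1/e-4t^2)/\kappa\ge1/(4\kappa)$.
It follows that
\[
 \E\bigl[|q-\bar x|\bigm| s=x\bigr]\le4\kappa\int_0^1|x-q|\,\phi_u(x-q)f(q)\,dq\le4\kappa^2t .
\]
For $x>1$ we have $|q-\bar x|=1-q$.
Since posteriors increase stochastically with $x$, the left side is then at most its value at $x=1$.
The case $x<0$ is symmetric.
As $F$ is $\kappa$-Lipschitz, the first claim follows.
Under the assumption on $h$, it gives $|g-\bar s|\le\kappa(2\kappa t+4\kappa^3t)\le6\kappa^4t$.
The second claim now follows from $|\bar s-q|\le|\eps|$.

(b) Let $m=\E[q\mid s]$ and $Y=q+Z_v$, so that $\E[Y\mid s]=m$.
Since $F(Y)=F(\bar Y)$, Taylor's formula on $[0,1]$ gives
\[
 |F(Y)-F(m)-f(m)(Y-m)|\le\tfrac L2(Y-m)^2+\kappa|Y-\bar Y| .
\]
We take expectations given $s$, and use $|g-m|\le\kappa|F(g)-F(m)|$ and Jensen's inequality, to obtain
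\[
 \E(g-m)^2\le\tfrac12\kappa^2L^2\,\E(Y-m)^4+2\kappa^4\,\E(Y-\bar Y)^2 .
\]
We have $Y-m=Z_v-\eps+\E[\eps\mid s]$, so $\E(Y-m)^4=O(\tau^4)$ by (\ref{eq-lv}).
Integrating first over $q$ gives $\E(Y-\bar Y)^2\le\kappa\E|Z_v|^3/3=O(\tau^3)$.
Thus $\E(g-m)^2\le c\tau^3$ for $\tau\le1$, and the bound is trivial for $\tau>1$.
Finally, $\E(g-q)^2=\mmse_u+\E(g-m)^2$.

(c) We may assume $\tau_u>0$.
With probability at least $1/2$, both $|q-m|\le2\sqrt{\mmse_u}$ and $|\eps|\le2\tau_u$.
In that case $(q,s)$ lies in a fixed set of area $4\sqrt{\mmse_u}\,(1+4\tau_u)$.
By (\ref{eq-lv}), the joint density of $(q,s)$ is at most $\kappa/\tau_u$, and the claim follows.
\end{proof}

It remains to prove the lemma used in Theorem~\ref{th-stable}.

\begin{proof}[Proof of Lemma~\ref{lem-gap}]
If $\tau=0$, then $G(x,y)=\sgn(x-y)$.
Let $\tau>0$, let $N$ be a standard normal variable, and define
\[
 B(q,q')=\E[\sgn(g_{iv}-g_{jv})\mid q_i=q,\ q_j=q'],\qquad
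 B^*(q,q')=2\Pr(\sqrt2\,\tau N<q-q')-1 .
\]
Both functions are antisymmetric, the first because $v$ sees her submissions in random order.

\smallskip
\noindent\textbf{Step 1: $B\ge B^*/3$ for $q>q'$.}
This is clear if $v$ is the instructor.
Otherwise let $t=\tau_v$, so that $\Delta\le t/40$.
Let $b(x,y)$ be the expectation of $\sgn(g_{iv}-g_{jv})$ given $s_{iv}=x$ and $s_{jv}=y$.
It is antisymmetric, lies in $[-1,1]$, and equals $1$ when $\bar x-\bar y>\Delta$.
With the nonnegative kernel (\ref{eq-tp2}),
\[
 B(q,q')=\iint_{x>y}b(x,y)\,\Lambda_v(x,y;q,q')\,dx\,dy .
\]
The mass of $\Lambda_v$ on $\{x>y\}$ is $\Pr(|Z_v|<q-q')\ge B^*(q,q')$.
Let $\nu$ be the probability law obtained by normalizing it.
It suffices to show that $\nu(\bar x-\bar y\le\Delta)\le1/3$.

Put $S=(x+y)/2$ and $T=x-y$.
In these coordinates $\Lambda_v$ factors.
Under $\nu$, the variable $S$ is normal with mean $(q+q')/2\in[0,1]$ and variance $t^2/2$.
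The variable $T>0$ is independent of $S$, with density proportional to
\[
 e^{-T^2/(4t^2)}\sinh\bigl(T(q-q')/(2t^2)\bigr).
\]
Let $Y$ be independent of $N$, with $\Pr(Y>z)=e^{-z^2/2}$ for $z\ge0$.
The density of $\sqrt2\,tY$ is proportional to $Te^{-T^2/(4t^2)}$.
Since $\sinh(z)/z$ is increasing, $T$ stochastically dominates $\sqrt2\,tY$.

If $\bar x-\bar y\le\Delta$, then $T\le\Delta$, or $y\ge1-\Delta$, or $x\le\Delta$.
The first event has probability at most $\Delta^2/(4t^2)\le1/6400$.
Since $y=S-T/2$ and $\E S\le1$, the second has probability at most
\[
 \Pr\Bigl(N\ge Y-\frac{\sqrt2}{40}\Bigr)\le\Pr(N\ge Y)+\frac1{40\sqrt\pi}
 =\frac12-\frac1{2\sqrt2}+\frac1{40\sqrt\pi}<0.161 .
\]
The third event is symmetric to the second.
The total is less than $1/3$.

\smallskip
\noindent\textbf{Step 2: from $B$ to $G$.}
Let $\lambda\le\kappa$ be the density of a measurement of $u$.
By Bayes' rule and the antisymmetry of $B$,
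\begin{equation}
\label{eq-G}
 G(x,y)=\frac1{\lambda(x)\lambda(y)}\iint_{q>q'}B(q,q')\,\Lambda_u(x,y;q,q')f(q)f(q')\,dq\,dq' .
\end{equation}
In particular, $G$ is antisymmetric.
Define $G^*$ in the same way from $B^*$.
By Step~1 and (\ref{eq-tp2}), $G\ge G^*/3\ge0$ for $x>y$.

The function $G^*(x,y)$ is the posterior mean of $B^*$, which increases in its first argument and decreases in its second.
Hence $G^*$ increases in $x$ and decreases in $y$.
If $\bar x-\bar y>\Delta$, we thus have $G^*(x,y)\ge G^*(x_0,y_0)$, where $y_0=\bar y$ and $x_0=y_0+\Delta$ both lie in $[0,1]$.

We restrict the integral for $G^*(x_0,y_0)$ to $q\in[x_0-\Delta/3,x_0]$ and $q'\in[y_0,y_0+\Delta/3]$.
There $q-q'\ge\Delta/3$, and
\[
 \Lambda_u(x_0,y_0;q,q')=\phi_u(x_0-q)\,\phi_u(y_0-q')\bigl(1-e^{-\Delta(q-q')/\tau_u^2}\bigr)
 \ge\frac{1-e^{-\Delta^2/(3\tau^2)}}{9\tau^2}.
\]
Consequently,
\[
 G(x,y)\ge\frac1{3\kappa^4}\cdot\frac{\Delta^2}{81\tau^2}\,\bigl(1-e^{-\Delta^2/(3\tau^2)}\bigr)\,
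 \Pr\Bigl(|N|<\frac{\Delta}{3\sqrt2\,\tau}\Bigr).
\]
Since $\Delta/\tau=1/(40\kappa)$, the right side is a positive number $\eta$ that depends only on $\kappa$.
\end{proof}

\end{document}
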